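\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{\it Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{observation}{\it Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rs}{R_{\rm sep}}
\newcommand{\uL}{\underline{L}}

\begin{document}
\title{The Price of Separating Sensing from Compression in Semantic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semantic encoder usually cannot see its source and must acquire a limited number of indirect observations of it. The standard design senses each source symbol on its own and then compresses the results. We determine how much rate this separation can lose against an encoder that coordinates sensing over the whole block. We treat i.i.d.\ finite-alphabet sources with unlimited common randomness, distortion and empirical perception constraints, $s$ sensors, and an average of $\kappa$ observations per symbol. With one sensor, both separation and a single-letter formula are within $\log(R+4)+4$ bits of the optimal rate $R$, and the bound on separation is tight up to an additive constant. For every $s$, the worst loss over all source models is exactly $s\,g(\kappa/s)$, where $g(x)=(x+1)\log(x+1)-x\log x$. With two or more sensors, no function of $R$ bounds the loss. Without decoder side information, the worst separate rate among problems of optimal rate at most $\rho$ and budget at most $\kappa$ is $(sc+o(1))\log\kappa$ as $\kappa\to\infty$, where $-\ln(1-c)-c=\rho\ln2$. For a binary source seen through a Z-channel, we obtain both rates in closed form at minimum distortion.
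\end{abstract}

\begin{IEEEkeywords}
Semantic communication, rate-distortion-perception, adaptive sensing, separation.
\end{IEEEkeywords}

\section{Introduction}

Classical source coding begins after the data have been collected. If the data are noisy, the encoder compresses them under a modified distortion measure, and nothing is lost by treating acquisition and compression as two stages \cite{DT,WoZ}.

In semantic communication, acquisition is itself a scarce resource. Chai, Xiao, Shi and Saad \cite{Chai} model this by a hidden source of length $n$, of which the encoder can collect only $k$ indirect observations. Both terminals have side information and common randomness, and the reconstruction must meet distortion and perception constraints. Their analysis takes the $k$ observations as given. An encoder that collects them, however, can decide where to spend each one in the light of everything it has seen. It can then sense in a way that makes the outcome cheap to describe. This raises a basic design question: must sensing and compression be carried out jointly?

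To answer it, we compare the optimal rate $R$ with the best rate $\Rs$ of a \emph{separate} code. A separate code may use any sequential sensing policy on each symbol, tuned to the compressor, and may compress all the results together. Its only restriction is that the sensing of one symbol does not depend on the observations of the others.

The answer depends on the number of sensors. With a single observation channel, as in \cite{Chai}, we prove that separation loses at most $\log(R+4)+4$ bits, whatever the budget, and that a single-letter formula gives $R$ to the same accuracy. We next find the exact worst-case loss for every budget and every number of sensors. We then show that two sensors already allow $R$ to be arbitrarily small while $\Rs$ is arbitrarily large. When the decoder has no side information, we find the exact leading term of the worst $\Rs$ for large budgets. The extremal models are specially constructed and have large alphabets, so we also solve a simple binary example in which the loss is positive.

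\section{Related Work}

\subsection{Indirect Sources and Costly Observations}
Indirect source coding goes back to \cite{DT,WoZ} and was proposed as a model of semantic information in \cite{LZP}. The rate-distortion-perception function is due to Blau and Michaeli \cite{BM}. Coding theorems appear in \cite{TW} and, with side information, in \cite{HWG}. In all these works the input of the encoder is fixed.

Permuter and Weissman \cite{PW} and Simeone \cite{Sim} let costly actions control the side information of the decoder. Liu, Simeone and Erkip \cite{LSE} let the encoder sample a preassigned fraction of its sources. Boda and Narayan \cite{BN} study samplers that are fixed, independent of the source, or driven by the current source letter. Guo and Kostina \cite{GK} jointly design causal sampling and coding for the Wiener process. The work closest to our joint codes is that of Zhao, Chia and Weissman \cite{ZCW}, where actions that modify a source are coordinated through a codeword chosen beforehand. We repeat this device over many rounds. To our knowledge, the worst-case loss of separate sensing has not been determined before.

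\subsection{Functional Representation}
The strong functional representation lemma of Li and El Gamal \cite{LE} simulates a channel with logarithmic overhead; see \cite{LA} for its use with side information and \cite{ACK} for a logarithmic-gap result in sequential coding. The lemma needs the entire channel input, which a sensing encoder cannot afford to read. We give a version that finds the stopping time and the output online. It accumulates hazard in the manner of the soft local times of \cite{PT}. Our first lower bound borrows from \cite{BG,LE} the idea that a scale unknown to the decoder forces a logarithmic overhead. We also use directed information \cite{Mas}, channel simulation \cite{YGA}, secret sharing \cite{Sha}, and an Az\'ema--Yor process \cite{AY}.

\section{Problem Formulation and Main Results}

All alphabets are finite, $\log$ is to base 2, and $H_b$ is the binary entropy. A \emph{model} consists of a distortion measure $d\ge0$ and a joint law of the following variables, of which we take $n$ independent copies.

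\noindent{\bf Source and Side Information:} $S$ is the semantic symbol, $Y'$ is known to the encoder, and $Y$ is known to the decoder.

\noindent{\bf Indirect Observations:} There are $s$ sensors. Successive uses of sensor $j$ on the symbol return the \emph{readings} $X_{j,1},X_{j,2},\dots$. The model is \emph{memoryless} if, given $(S,Y',Y)$, the readings are independent with $X_{j,l}\sim p_j(\cdot|S)$. We write $\omega=(Y',(X_{j,l})_{j,l})$ for all that the encoder could learn. The \emph{allocation} $\tau=(\tau_1,\dots,\tau_s)$ counts the readings taken from each sensor, and $|\tau|=\sum_j\tau_j$.

\noindent{\bf Common Randomness:} Both terminals know an unlimited independent variable $U$, which also supplies any private coins.

\begin{definition}
In a \emph{code}, the encoder knows $U$ and $Y'^n$. At each step it chooses a symbol and a sensor, as a function of all it knows, and obtains the next reading. After a bounded number of steps, with mean $k$, it sends a message $M$ that takes at most $2^{nR}$ values. The decoder outputs $\hat S^n(M,Y^n,U)$. The code is \emph{separate} if the readings requested for each symbol depend only on $U$ and on that symbol's own $Y'$ and earlier readings.
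\end{definition}

\begin{definition}
$(R,D,P,\kappa)$ is \emph{achievable} if for every $\xi>0$ some code of rate at most $R+\xi$ has $k/n\le\kappa+\xi$ and
\[
\frac1n\sum_i\E d(S_i,\hat S_i)\le D+\xi,\quad
\E D_{TV}(\hat p_{S^n},\hat p_{\hat S^n})\le P+\xi,
\]
where $\hat p$ denotes an empirical distribution. The least achievable rate is $R=R(D,P,\kappa)$. The least rate achievable by separate codes is $\Rs=\Rs(D,P,\kappa)$.
\end{definition}

We consider only constraints with $R<\infty$. For $P=1$ the perception constraint is void, and we allow any finite reconstruction alphabet.

\begin{definition}
A \emph{rule} acts on one symbol. Using $Y'$ and independent coins, it sequentially takes a bounded number of readings and produces a finite-valued $Z$. The reconstruction is $\hat S=\phi(Z,Y)$. Let
\[
I^*=\lim_{\xi\downarrow0}\ \inf I(\omega;Z|Y),
\]
where the infimum is over rules with $\E d(S,\hat S)\le D+\xi$, $D_{TV}(p_S,p_{\hat S})\le P+\xi$ and $\E|\tau|\le\kappa+\xi$.
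\end{definition}

\begin{theorem}\label{th1}
In every model with one sensor,
\begin{equation}\label{eq1}
I^*\le R\le\Rs\le I^*+\log(I^*+4)+4.
\end{equation}
For every integer $b\ge2$ there are a memoryless one-sensor model and constraints, with $P=1$, for which $R\le b$ and $\Rs-R\ge\log b-17$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{ap1}.
\end{IEEEproof}

\begin{observation}
The gap in (\ref{eq1}) depends on the budget, the alphabets and the side information only through $I^*$. With one sensor, therefore, $\Rs/R\to1$ as $R\to\infty$, uniformly over all models.
\end{observation}

Let $g(x)=(x+1)\log(x+1)-x\log x$, the entropy of the geometric law on $\{0,1,\dots\}$ with mean $x$.

\begin{theorem}\label{th2}
For every $s\ge1$ and $\kappa>0$, and in every model,
\begin{equation}\label{eq2}
I^*\le R\le\Rs\le I^*+s\,g(\kappa/s).
\end{equation}
The supremum of $\Rs-R$ over all models and all $(D,P)$ equals $s\,g(\kappa/s)$. It is unchanged if we allow only memoryless models with constant $Y$ and $P=1$.
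\end{theorem}
\begin{IEEEproof}
See Appendix \ref{ap2}.
\end{IEEEproof}

\begin{observation}
There are $2^{n s\,g(\kappa/s)+o(n)}$ ways to distribute $n\kappa$ observations among $ns$ symbol--sensor pairs. In the worst case, separation costs as much as describing the whole allocation. A joint encoder avoids this cost by choosing a description first and letting it steer the sensing.
\end{observation}

The models that prove Theorem \ref{th2} have a large rate $R$. By Theorem \ref{th1}, a large loss requires this when $s=1$. Our last general result shows that it does not when $s\ge2$. For $\rho\ge0$ define $c(\rho)\in[0,1)$ by
\begin{equation}\label{defc}
-\ln(1-c)-c=\rho\ln2 .
\end{equation}
Let $\Gamma_s(\rho,\kappa)$ be the supremum of $\Rs(D,P,\kappa')$ over all memoryless $s$-sensor models with constant $Y$, and all constraints with $\kappa'\le\kappa$ and $R(D,P,\kappa')\le\rho$.

\begin{theorem}\label{th3}
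In every model with constant $Y$,
\begin{equation}\label{eq3}
\Rs\le R+2+s\,c(R)\,g\Big(\frac{\kappa}{s\,c(R)}\Big),
\end{equation}
where the last term is zero if $R=0$. For every $s\ge2$ and $\rho>0$,
\begin{equation}\label{eq4}
\lim_{\kappa\to\infty}\frac{\Gamma_s(\rho,\kappa)}{\log\kappa}=s\,c(\rho).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{ap3}.
\end{IEEEproof}

\begin{observation}
Since $c(1)\approx0.77$, a two-sensor task that needs one bit per symbol may need about $1.5\log\kappa$ bits under separation. For $s=1$ the limit in (\ref{eq4}) is zero, by Theorem \ref{th1}. With one sensor the allocations are totally ordered, so the encoder can try several candidate descriptions in turn. With two, sensing for one candidate can rule out the others.
\end{observation}

\begin{observation}
For $P=0$, the bounds (\ref{eq1}), (\ref{eq2}) and (\ref{eq3}) also hold under the strong perception constraint $D_{TV}(p_{S^n},p_{\hat S^n})\le\xi$ of \cite{Chai}. Our converse uses only the average marginal of $\hat S^n$. Our separate codes have outputs that are asymptotically i.i.d.\ in total variation, and a letter-by-letter maximal coupling corrects their marginal at a vanishing cost in distortion.
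\end{observation}

\section{Closed-Form Rates for a Binary Semantic Source}

Let $S\sim Ber(\pi)$ with $0<\pi\le\frac12$, under Hamming distortion and without side information. One memoryless sensor returns 0 if $S=0$, and returns 1 with probability $1-q\in(0,1)$ if $S=1$. We call a symbol \emph{detected} once it has produced a 1. This happens within $l$ readings with probability $p_l=\pi(1-q^l)$. For an integer $t\ge1$ and $0<\alpha<1$, set
\begin{gather*}
\kappa=\sum_{l=0}^{t-1}(1-p_l)+\alpha(1-p_t),\\
\theta=\frac{p_{t+1}-p_t}{1-p_t},\qquad \bar p=(1-\alpha)p_t+\alpha p_{t+1}.
\end{gather*}

\begin{theorem}\label{th4}
The least distortion at this budget is $D=\pi-\bar p$. At this distortion, for every $P\ge D$,
\begin{align*}
R&=H_b(\bar p)-(1-p_t)\big[H_b(\alpha\theta)-\alpha H_b(\theta)\big],\\
\Rs&=(1-\alpha)H_b(p_t)+\alpha H_b(p_{t+1})>R.
\end{align*}
\end{theorem}
\begin{IEEEproof}
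See Appendix \ref{ap4}.
\end{IEEEproof}

\begin{observation}
For $\pi=q=\alpha=\frac12$ and $t=1$ we get $R\approx0.829$ and $\Rs\approx0.883$. The budget forces the encoder to abandon some undetected symbols. The joint encoder abandons a set that is cheap to describe.
\end{observation}

\section{Conclusions}

We have determined the worst-case price of separating sensing from compression for i.i.d.\ finite-alphabet sources with unlimited common randomness. For a given budget it is exactly $s\,g(\kappa/s)$. In terms of the optimal rate, it is logarithmic with one sensor and unbounded with two. We have not found an exact formula for $R$ in a general model, and we have treated the strong perception constraint only at $P=0$.

\appendices
\section{Auxiliary Lemmas}

The \emph{history} of a symbol is the list $(x_0,j_1,x_1,j_2,x_2,\dots)$ of sensors used and readings obtained, with $x_0=Y'$. Its \emph{record} $T$ consists of $Y'$ and the first $\tau_j$ readings of each sensor $j$. For fixed coins, a history that the rule can produce occurs exactly when its record agrees with $\omega$. This gives a fact that we use throughout.

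\smallskip
\noindent(F) \emph{Given $T$, the coins and all outputs of a rule are independent of $(S,Y,\omega)$. The conditional law of $(S,Y,\omega)$ is the same as if $\tau$ had been fixed in advance.}
\smallskip

Let $h_l^-$ be the history at the moment when reading $l$ has been requested, with $h_0^-$ empty. Let $p(\cdot|h_l^-)$ be the law of that reading under the model. For a rule whose history and output have joint law $\mathsf P$, define
\begin{equation}\label{defB}
L_l=\prod_{i=0}^l\frac{\mathsf P(x_i|Z,h_i^-)}{p(x_i|h_i^-)},\qquad B=\E\log L_{|\tau|}.
\end{equation}
Thus $B$ is the directed information
\[
\sum_{l\ge0}\E\big[\one\{|\tau|\ge l\}\,\KL\big(\mathsf P(\cdot|Z,h_l^-)\,\|\,p(\cdot|h_l^-)\big)\big].
\]

\begin{lemma}\label{conv}
A code of rate $R$ yields a rule with the same distortion, no larger perception, $\E|\tau|=k/n$, and $I(\omega;Z|Y)\le R$. If $Y$ is constant, this rule also has $B\le R$.
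\end{lemma}
\begin{IEEEproof}
Place the symbol at a uniform position $i$, and treat $i$, $U$ and the other symbols as coins. Let $Z=Z_i$ be the function that maps $y$ to the $i$th decoder output when $Y_i=y$. Distortion and budget are preserved, and convexity of $D_{TV}$ gives the claim on perception. The $\omega_i$ are independent given $(Y^n,U)$, so
\begin{align*}
nR&\ge\sum_iI(M;\omega_i|Y^n,U)\\
&\ge\sum_iI(Z_i;\omega_i|Y_i)\ge nI(Z;\omega|Y).
\end{align*}

Now let $Y$ be constant, and count each $Y'_i$ as a reading. Given $U$, the information between $M$ and the sequence of all readings is at most $nR$. Expand it by the chain rule in the order of acquisition. Given $U$ and the entire past, the next reading has law $p(\cdot|h^-)$, where $h^-$ is the history of its own symbol. Each term is therefore the mean divergence from $p(\cdot|h^-)$ of the law of that reading given $M$, $U$ and the entire past. Group the terms by symbol and by reading number. By convexity of $\KL$, conditioning only on $(Z,h^-)$ cannot increase their sum, and it gives $nB$.
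\end{IEEEproof}

A \emph{layered rule} draws finite-valued letters $W_1,\dots,W_e$ in turn, and $\hat S$ is a function of $(W^e,Y)$. Before drawing $W_i$ it may take more readings, depending on its history, its coins and $W^{i-1}$. It then draws $W_i$ from a kernel given $W^{i-1}$ and a finite-valued variable $A_i$ that it knows.

\begin{lemma}\label{layer}
The distortion, perception and budget of a layered rule are achievable at rate $\sum_iI(A_i;W_i|W^{i-1},Y)$. The codes are separate if every letter drawn before the end of sensing is an independent coin.
\end{lemma}
\begin{IEEEproof}
We use the following one-round case of the theorem of \cite{YGA}. Let two terminals hold i.i.d.\ copies of finite variables $A$ and $A'$, and let $p_{W|A}$ be a channel. Suppose they have unlimited common randomness and a message of any rate above $I(A;W|A')$. Then they can produce outputs whose joint law with $(A^n,A'^n)$ is within $o(1)$, in total variation, of the law in which both outputs equal the response of the memoryless channel to $A^n$.

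In round $i$, do the sensing for all $n$ symbols. Then apply this result, with fresh randomness, to $A=(A_i,W^{i-1})$ and $A'=(Y,W^{i-1})$. Independent coins are taken directly from $U$. Send all messages at the end. The resulting law is within $o(1)$ of $n$ independent runs of the rule. Distortion and the number of readings per symbol are bounded, and empirical distributions converge.
\end{IEEEproof}

\begin{lemma}\label{sepconv}
Let $Y$ be constant, and consider a separate code of rate $R$. For a uniform position $i$, put $\Omega=(U,i)$, $T=T_i$, $V=\hat S_i$ and $Q=p_{V|\Omega}$. Then $\Omega$ is independent of $(S_i,\omega_i)$, and
\[
R\ge I(T;V|\Omega)=\E\,\KL(p_{V|T,\Omega}\|Q).
\]
\end{lemma}
\begin{IEEEproof}
The records are independent given $U$. Hence $nR\ge I(T^n;M|U)\ge\sum_iI(T_i;\hat S_i|U)$.
\end{IEEEproof}

\begin{lemma}\label{memless}
Consider a model with constant $Y$ in which all readings beyond the $N$th are blank. Let $(R,D,1,\kappa)$ be achievable, and let $R'>R$, $D'>D$, $\kappa'>\kappa$. Then $(R',D',1,\kappa')$ is achievable in a memoryless model with the same $s$ and constant $Y$, whose function $\Rs(\cdot,1,\cdot)$ is at least that of the original model.
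\end{lemma}
\begin{IEEEproof}
Embed the readings in a finite field $\mathbb F$. For $l\le N$, let $f_{j,l}$ be a uniform polynomial of degree less than $l$ with $f_{j,l}(0)=X_{j,l}$. Append $Y'$ and these polynomials to $S$, keeping the same distortion. A use of the new sensor $j$ returns a uniform $x\in\mathbb F\setminus\{0\}$ together with $f_{j,1}(x),\dots,f_{j,N}(x)$.

Readings at $l$ distinct points determine $X_{j,1},\dots,X_{j,l}$. So any fixed code for the old model can be run in the new one, halting if a point repeats. The probability of a repeat vanishes as $|\mathbb F|\to\infty$.

Conversely, the values of $f_{j,l}$ at the first $l-1$ distinct points are independent uniform coins, and its later values follow from these and $X_{j,l}$. So a separate code for the new model can be simulated by a separate code for the old one, with no more readings.
\end{IEEEproof}

\section{Proof of Theorem \ref{th1}}\label{ap1}

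Lemma \ref{conv} gives $I^*\le R$. For the upper bound, fix a rule and put $I=I(\omega;Z|Y)$. The probability
\[
w_l(z)=\Pr(\tau=l,Z=z\,|\,\omega)
\]
depends only on $Y'$ and the first $l$ readings. Cut $[0,1)$ into consecutive intervals of lengths $w_l(z)$, in order of increasing $l$. Each $u\in[0,1)$ then has a label $(l(u),z(u))$. Define
\[
\Lambda_z(u)=\int_0^u\frac{\one\{z(u')=z\}}{1-u'}\,du'.
\]
Take independent unit exponentials $\zeta_z$ from the common randomness. Let $u^*$ be the first $u$ at which $\Lambda_z(u)\ge\zeta_z$ for some $z$. The new rule stops after $l(u^*)$ readings and outputs $Z=z(u^*)$.

This rule can be executed sequentially, since the first $l$ readings determine all intervals with labels up to $l$. Moreover,
\[
\Pr(u^*>u\,|\,\omega)=e^{-\sum_z\Lambda_z(u)}=1-u.
\]
So $u^*$ is uniform and independent of $(S,Y,\omega)$, and the joint law of $(S,Y,\omega,\tau,Z)$ is unchanged.

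The decoder sorts the letters $z$ by increasing $\zeta_z/p(z|Y)$. Let $K$ be the rank of $Z$ in this list. Condition on $(\omega,Y,u^*)$. Then
\[
\zeta_Z=\Lambda_Z(u^*)\le p(Z|\omega)/(1-u^*),
\]
and every other $\zeta_z$ is $\Lambda_z(u^*)$ plus a unit exponential. Hence $z$ precedes $Z$ with probability at most $\zeta_Z\,p(z|Y)/p(Z|Y)$. With $\beta=p(Z|\omega)/p(Z|Y)$, summing over $z$ gives
\[
\E[K|\omega,Y,u^*]\le1+\frac{\beta}{1-u^*}\le\frac{\beta(1+1/\beta)}{1-u^*}.
\]
Now $\E\log\beta=I$, $\E[1/\beta]\le1$ and $\E\log\frac1{1-u^*}=\log e$. Jensen's inequality yields $\E\log K\le I+1+\log e$.

Every positive integer variable satisfies $H(K)\le\E\log K+\log(\E\log K+1)+1$ \cite[Prop.~4]{LE}. So $H(K)\le I+\log(I+4)+4$. Run the new rule independently on each symbol. Send $Z^n$ by Slepian--Wolf coding, with the sorted lists as decoder side information. This is a separate code, and any rate above $H(K)$ suffices. Optimizing over rules proves (\ref{eq1}).

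The second assertion is proved at the end of Appendix \ref{ap2}.

\section{Proof of Theorem \ref{th2}}\label{ap2}

\subsection{Upper Bound}
By (F), the output of a rule can be drawn from $T$ after the sensing is over. By Lemma \ref{layer}, separate codes then achieve the rate $I(T;Z|Y)$. Since $T$ is a function of $(\omega,\tau)$, this rate is at most $I(\omega;Z|Y)+H(\tau)$. The geometric law maximizes entropy for a given mean, and $g$ is concave, so $H(\tau)\le s\,g(\E|\tau|/s)$. Together with Lemma \ref{conv}, this proves (\ref{eq2}).

\subsection{The Extremal Model}
Put $\theta=\kappa/s$ and $\lambda=\theta+1$. Fix integers $b,N$ and a finite set $\mathcal V$. Let $J$ be uniform on $\{1,\dots,b\}$. Given $J$, a set $G$ contains each $v\in\mathcal V$ independently with probability $2^{-J}$. Independently, each $v$ has a vector of depths $\ell(v)\in\{0,1,\dots\}^s$ with law
\[
\mu(t)=\lambda^{-s}(\theta/\lambda)^{|t|}.
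\]
Its coordinates are independent and geometric with mean $\theta$.

The source $S$ consists of $J$, $G$ and the depths truncated at $N$. The encoder's $Y'$ reveals $J$, $G$ and which depths are zero, and $Y$ is constant. For $l<N$, reading $X_{j,l}$ is the set $\{v:\ell_j(v)=l\}$. Later readings are blank.

Call $v$ \emph{valid} if $v\in G$ and all its depths are below $N$. The reconstructions are $\mathcal V\cup\{\bot\}$, with $d(S,\bot)=sN+1$ and
\[
d(S,v)=\begin{cases}sN-|\ell(v)|&\text{if $v$ is valid},\\(sN+1)(\lambda/\theta)^N&\text{otherwise}.\end{cases}
\]
Below, $o(1)$ refers to $|\mathcal V|\to\infty$ followed by $N\to\infty$, with $b$ fixed.

\subsection{A Joint Code}
Draw $W_1$ uniformly from $G$, or from $\mathcal V$ if $G$ is empty. Read each sensor $j$ exactly $\min\{\ell_j(W_1),N-1\}$ times. Let $W_2=1$ if $W_1$ is invalid and $W_2=0$ otherwise. Output $\bot$ in the first case and $W_1$ in the second.

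Comparing the kernel of $W_1$ with the uniform law, Lemma \ref{layer} gives a rate of at most
\[
\E\Big[\one\{G\ne\emptyset\}\log\frac{|\mathcal V|}{|G|}\Big]+H(W_2)=\E J+o(1).
\]
The budget is strictly below $\kappa$. The distortion is $sN-\kappa+\eta$, where $\eta=\E[(|\ell(W_1)|+1)W_2]>0$. Geometric tails give $N\eta=o(1)$. We set $D=sN-\kappa+2\eta$ and $P=1$.

\subsection{Every Separate Code}
Take a separate code with small slack $\xi\le\eta/2$, in the notation of Lemma \ref{sepconv}. Let $F_t$ be the set of valid $v$ with $\ell(v)=t$. The record determines $F_\tau$. Define the regret
\[
r=\E[d(S,V)|T,V]-sN+|\tau|,
\]
so that $\E r\le3\eta$.

If $V\in F_\tau$ then $r=0$. In all other cases $r\ge1$. This is clear for $\bot$. If the record shows that $V$ is valid, then $\ell(V)\le\tau$ coordinatewise, and $r=|\tau|-|\ell(V)|\ge1$. If it does not, then by (F) $V$ is invalid with conditional probability at least $(\theta/\lambda)^N$.

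Thus the event $\mathcal M=\{V\in F_\tau\}$ has probability at least $1-3\eta$. Since $d\ge0$, and $d=sN-|\tau|$ on $\mathcal M$, the distortion constraint gives $\E[|\tau|\one_{\mathcal M}]\ge\kappa-o(1)$. As $\log(1/\mu(t))$ is affine in $|t|$, it follows that
\[
\E[\one_{\mathcal M}\log(1/\mu(\tau))]\ge s\,g(\theta)-o(1).
\]
Put $\Phi_t=Q(F_t)/(2^{-J}\mu(t))$. By Lemma \ref{sepconv} and data processing, the rate is at least
\begin{multline}\label{low1}
\E[\one_{\mathcal M}\log(1/Q(F_\tau))]-H_b(\Pr\mathcal M)\\
\ge\E J+s\,g(\theta)-\E[\one_{\mathcal M}\log\Phi_\tau]-o(1).
\end{multline}

It remains to bound the gain from choosing $\tau$. Fix $\Omega$, $J$, and a vector $t$ with all coordinates below $N$. The set $F_t$ contains each $v$ independently with probability $a=2^{-J}\mu(t)$. Split $\Phi_t=\Phi'+\Phi''$ into the contributions of the points with $Q(v)\le a$ and with $Q(v)>a$. Define
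\[
\Psi_t=(\Phi'-\E[\Phi'|\Omega,J])^2+\sqrt{\Phi''}.
\]
Then $\Phi_t\le1+\sqrt{\Psi_t}+\Psi_t^2\le(1+\sqrt{\Psi_t})^4$. Independence and subadditivity of the square root give
\[
\E[\Psi_t|\Omega,J]\le\!\sum_{Q(v)\le a}\!Q(v)\frac{Q(v)}a+\!\sum_{Q(v)>a}\!Q(v)\sqrt{\frac a{Q(v)}}.
\]
Sum this over the $b$ values of $J$. For each $v$ we obtain two geometric series, with total at most $Q(v)\,(2+(1-2^{-1/2})^{-1})\le6Q(v)$. Hence $\E\Psi_t\le6/b$.

The weights $w(t)=\prod_j\frac{\lambda}{(t_j+\lambda)(t_j+\lambda+1)}$ sum to at most one, so $\Xi=\sum_tw(t)\Psi_t$ has $\E\Xi\le6/b$. Put $y=1+(|\tau|/s+1)/\lambda$, which has $\E y\le2+\xi$. On $\mathcal M$, the arithmetic--geometric mean inequality gives
\[
\Psi_\tau\le\Xi/w(\tau)\le\lambda^s\,\Xi\,y^{2s}.
\]
Apply $1+x\le(1+x^{1/(s+1)})^{s+1}$, and then the inequalities of Jensen and H\"older. For small $\xi$ we obtain
\begin{equation}\label{gain}
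\E[\one_{\mathcal M}\log\Phi_\tau]\le4(s+1)\log\Big(1+2\Big(\frac{6\lambda^s}b\Big)^{\frac1{2s+2}}\Big).
\end{equation}

The right side of (\ref{gain}) vanishes as $b\to\infty$. Comparing (\ref{low1}) with the joint code shows that $\Rs-R$ comes arbitrarily close to $s\,g(\kappa/s)$. The joint code meets $D$ and $\kappa$ with strict inequality, so Lemma \ref{memless} transfers this to memoryless models. This proves Theorem \ref{th2}.

For the second assertion of Theorem \ref{th1}, take $s=1$ and $\kappa=b-1$, so that $\lambda=b$. Then $\E J=(b+1)/2<b$ and $g(\kappa)\ge\log b$. The right side of (\ref{gain}) is $8\log(1+2\cdot6^{1/4})<16.4$.

\section{Proof of Theorem \ref{th3}}\label{ap3}

\subsection{Upper Bound}
Take the rule of Lemma \ref{conv}, with joint law $\mathsf P$. A \emph{move} is a choice of sensor or the decision to stop. We realize the same law in such a way that $Z$ often equals a guess that the decoder already knows.

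Draw $Z_0\sim\mathsf P_Z$ from the common randomness. Let $\tilde{\mathsf P}$ be the law obtained by choosing each move from $\mathsf P(\cdot|Z=Z_0,\text{history})$, with readings supplied by the model. Compute $L_l$ from (\ref{defB}) with $Z=Z_0$, and stop if it reaches zero. Under $\tilde{\mathsf P}$, $L$ is a martingale with $L_{-1}=1$. On histories $h$ ending with reading $l$ we have $\mathsf P(z,h)=L_l\tilde{\mathsf P}(z,h)$. Put $\uL_l=\min_{-1\le i\le l}L_i$.

The new rule draws $\Theta$ uniformly from $[0,1]$, and \emph{follows} $Z_0$ in this way as long as $\uL_l>\Theta$. The probability that $Z_0=z$, and that the rule reaches $h$ and makes move $j$ while still following, is
\[
\tilde{\mathsf P}(z,h)\,\uL_l\,\mathsf P(j|z,h)\le\mathsf P(z,h,j).
\]
Let $e(z,h,j)\ge0$ be the right side minus the left side. A rule that is no longer following chooses $j$ at $h$ with probability proportional to $\sum_ze(z,h,j)$. If it stops, it outputs $z$ with probability proportional to $e(z,h,\text{stop})$. A rule that stops while following outputs $Z_0$.

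Suppose $h$ is reached with probability $\mathsf P(h)$. Then the mass that is not following at $h$ is $\sum_{z,j}e(z,h,j)$, so $(h,j)$ has probability $\mathsf P(h,j)$. The next reading has the law given by the model, as it does under $\mathsf P$. By induction, the history and output have law $\mathsf P$. By (F), their joint law with $(S,\omega)$ is also unchanged.

Let $\chi$ indicate that the rule ceases to follow. Then $f=\Pr(\chi=1)=1-\tilde\E\uL$, where $L$ and $\uL$ without subscripts denote final values. We claim that $f\le c(B)$. Consider the Az\'ema--Yor process $L_l\ln\uL_l-\uL_l$, with $0\ln0=0$. Its increment is
\[
(L_{l+1}-L_l)\ln\uL_l+\Big[\uL_{l+1}\ln\frac{\uL_{l+1}}{\uL_l}-\uL_{l+1}+\uL_l\Big],
\]
because $L_{l+1}=\uL_{l+1}$ whenever the minimum changes. The first term has mean zero, and the bracket is nonnegative. Hence $\tilde\E[L\ln\uL]\ge\tilde\E\uL-1=-f$. The log-sum inequality gives $\tilde\E[L\ln(L/\uL)]\ge-\ln(1-f)$. Adding these,
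\[
B\ln2=\tilde\E[L\ln L]\ge-\ln(1-f)-f,
\]
which proves the claim.

When $\chi=1$, redraw $Z$ from its law given $(T,\chi=1)$. It is then conditionally independent of $Z_0$, and by (F) the law of $(S,\omega,Z)$ is preserved. Apply Lemma \ref{layer} with $W_1=Z_0$, $W_2=(\chi,Z)$ and $A_2=T$. Separate codes achieve
\begin{align*}
I(T;\chi,Z|Z_0)&\le1+fI(T;Z|\chi=1)\\
&\le1+I(\omega;Z|\chi)+fH(\tau|\chi=1)\\
&\le2+I(\omega;Z)+fs\,g\big(\E|\tau|/(fs)\big).
\end{align*}
The last term is increasing in $f$ and tends to zero with $f$. By Lemma \ref{conv}, both $I(\omega;Z)$ and $B$ are at most the rate of the code. Letting the slack vanish proves (\ref{eq3}). Since $g(x)=\log x+O(1)$ for large $x$, it also proves the upper half of (\ref{eq4}).

\subsection{The Extremal Model}
Let $s\ge2$. Fix $\gamma>1$ and positive integers $K>\gamma$, $m$ and $w$. Put $\Delta=m+2$ and $C=s(w+1)\Delta$. There are $A=w^s$ \emph{locations} $a\in\{\Delta,2\Delta,\dots,w\Delta\}^s$.

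The \emph{route} to $a$ reads sensor 1 exactly $a_1$ times, then sensor 2 exactly $a_2$ times, and so on. It continues along the \emph{tooth} $a+le_1$, $1\le l\le m$, where $e_1=(1,0,\dots,0)$. Let $\mathcal T$ be the set of all allocations on these routes and teeth.

At a tooth point, all coordinates exceed one and only the first is not a multiple of $\Delta$. Changing any other coordinate by one leaves $\mathcal T$, and so does stepping to $a+(m+1)e_1$. Thus a sensing path that stays in $\mathcal T$ enters at most one tooth, and does so at its first point. This is where $s\ge2$ is used.

Each of the first $(w+1)\Delta$ readings of each sensor consists of a uniform letter from $\{1,\dots,K\}$ and an \emph{alarm} bit, which is set with probability $\delta\le\frac12$. All these variables are independent, and later readings are blank. Let $O_{a,l}$ be the letter in $X_{1,a_1+l}$. The \emph{box} $t$ is the set of readings $X_{j,l}$ with $l\le t_j$.

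A \emph{word} is $v=(v_1,\dots,v_N)$ with $v_i\in\{1,\dots,K\}^m$, where $N=K^{2m}A^{K^m}$. Let $Y'=(\nu,\sigma)$ be independent of the readings. Here $\nu$ is uniform on $\{1,\dots,N\}$, and $\sigma$ is an independent, uniformly random map from prefixes of words to locations. The source $S$ consists of $Y'$ and the readings, and $Y$ is constant.

The reconstructions are the words and the points of $\mathcal T$. For a small $\epsilon>0$, the distortion is as follows.
\begin{itemize}
\item A point $t\in\mathcal T$ costs $C-|t|$ if box $t$ contains exactly one alarm.
\item For a word $v$, let $a=\sigma(v_1,\dots,v_{\nu-1})$, and let $l$ be the first index with $v_{\nu,l}=O_{a,l}$. If $l$ exists and box $t=a+le_1$ contains no alarm, then $v$ costs $C-|t|+\epsilon l$.
\item In all other cases the cost is $(C+1)\delta^{-C}$.
\end{itemize}
An output is \emph{certified with box $t$} if one of the first two cases holds and $t\le\tau$. The record determines whether this is so. An uncertified output falls under the third case on at least one of two events: all unread alarm bits are set, or none is. Each event has conditional probability at least $\delta^C$. Hence the regret
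\[
r=\E[d(S,V)|T,V]-C+|\tau|
\]
is at least 1 unless $V$ is certified with box $\tau$. In that case $r=0$ for a point and $r=\epsilon l$ for a word.

\subsection{A Joint Code}
A layered rule draws the letters $v_{i,l}$ in lexicographic order. For $i\ne\nu$ they are uniform. On reaching $i=\nu$, the rule takes the route to $a=\sigma(v_1,\dots,v_{\nu-1})$. At stage $l$ it reads $O_{a,l}$. It sets $v_{\nu,l}=O_{a,l}$ with probability $\gamma/K$, or with probability one if $l=m$, and otherwise picks one of the other letters uniformly.

At the first match or the first alarm, sensing ends and all remaining letters are uniform. A last round reports the current allocation if there was an alarm, and that point is then the output. Otherwise the output is the word.

Compare each kernel with the uniform law. By Lemma \ref{layer}, the rate is at most
\begin{equation}\label{jr}
\frac K\gamma\KL\Big(Ber\big(\tfrac\gamma K\big)\Big\|Ber\big(\tfrac1K\big)\Big)+\Big(1-\frac\gamma K\Big)^{m-1}\!\log K
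\end{equation}
plus the entropy of the last round, which vanishes as $\delta\to0$. As $m\to\infty$ and then $K\to\infty$, (\ref{jr}) tends to $(\ln\gamma-1+1/\gamma)/\ln2$. Fix $0<c'<c(\rho)$ and take $\gamma=1/(1-c')$. By (\ref{defc}), we can fix arbitrarily large $K$, and then $m$, so that (\ref{jr}) is below $\rho$. These choices do not depend on $w$.

This rule uses fewer than $C$ readings and has $\E r\le\epsilon K/\gamma$. We may therefore choose $D$ and $\kappa'<C$, strictly above its distortion and budget, with
\[
D-C+\kappa'<\epsilon(K/\gamma+1).
\]

\subsection{Every Separate Code}
A separate code for $(D,1,\kappa')$ with small slack has $\E r\le\epsilon(K/\gamma+1)$. We use the notation of Lemma \ref{sepconv}. Note that $(T,\Omega)$ determines the history.

\emph{The encoder stays in $\mathcal T$.} Suppose that, having seen no alarm, it requests its first reading that leads out of $\mathcal T$. With probability $\delta$ this reading is an alarm. If the encoder then stops, $r\ge1$ because $\tau\notin\mathcal T$. If it continues, it sees a second alarm with probability $\delta$, and then $r\ge1$ whatever it does. So such a request has probability at most $\E r/\delta^2$.

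Let $\mathcal M$ be the event that no alarm is seen, the path stays in $\mathcal T$, and $V$ is a word certified with box $\tau$. Then
\[
1-\Pr\mathcal M\le\eta:=C\delta+2\epsilon(K+1)/\delta^2.
\]
Choose $\delta$, and then $\epsilon$, so small that $(m+1)\eta\log A\le1$ and the joint rate is below $\rho$. Let $\ell\le m$ be the number of steps taken in a tooth before the path leaves $\mathcal T$. If $\ell\ge1$, let $a^*$ be the location of that tooth. On $\mathcal M$ we have $r=\epsilon\ell$, so
\begin{equation}\label{steps}
\E\ell\le K/\gamma+1+m\eta.
\end{equation}

\emph{The total saving at a location is bounded.} For a location $a$ and $u\in\{1,\dots,K\}^m$, put
\begin{align*}
q(a,u)&=Q\{v:\sigma(v_1,\dots,v_{\nu-1})=a,\ v_\nu=u\},\\
\beta(a,u)&=\max\{0,\log(Aq(a,u))\}.
\end{align*}
Fix $\Omega$ and a nonempty set $F$ of values $u$. Draw independent words $v^u\sim Q$ for $u\in F$. The mean of $\sum_a\prod_{u\in F}q(a,u)$ is the probability that $v^u_\nu=u$ for all $u\in F$ and that $\sigma$ maps all their prefixes to one location.

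If two of these prefixes coincide, then $\nu$ is the first position at which the two words differ. This has probability at most $|F|^2/N$. If the prefixes are distinct, their images agree with probability $A^{1-|F|}$. By the choice of $N$, the variable
\[
\Xi=\frac1A\sum_a\sum_{F\ne\emptyset}\prod_{u\in F}Aq(a,u)
\]
therefore has $\E\Xi\le2^{K^m+1}$. Taking $F=\{u:\beta(a,u)>0\}$ shows that, for every $a$,
\begin{equation}\label{saving}
\sum_u\beta(a,u)\le\log A+\log(1+\Xi).
\end{equation}

\emph{The rate.} On $\mathcal M$ we have $V_{\nu,l}=O_{a^*,l}$ for some $l\le\ell$. The event $\{\ell\ge l\}$, the location $a^*$ and the function $\beta$ are all determined before $O_{a^*,l}$ is read, and that letter is then uniform. Hence, with $\beta(a^*,\cdot)=0$ when $\ell=0$,
\begin{align}
\E[\one_{\mathcal M}\beta(a^*,V_\nu)]
&\le\E\sum_{l\le\ell}\sum_u\beta(a^*,u)\one\{u_l=O_{a^*,l}\}\nonumber\\
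&=\E\Big[\frac\ell K\sum_u\beta(a^*,u)\Big].\label{wald}
\end{align}
In Lemma \ref{sepconv}, apply data processing to the map that sends each word with location $a^*$ to $v_\nu$, and all other outputs to one extra symbol. The rate is at least
\[
\E[\one_{\mathcal M}\log(1/q(a^*,V_\nu))]-\log(K^m+1).
\]
Since $\log(1/q)\ge\log A-\beta$, combining (\ref{steps})--(\ref{wald}) gives
\[
\Rs\ge(1-1/\gamma-1/K)\log A-C_1,
\]
where $C_1$ depends only on $K$ and $m$.

Given a large $\kappa$, take the largest $w$ with $C\le\kappa$. Then $\log A=s\log\kappa-O(1)$. By Lemma \ref{memless},
\[
\liminf_{\kappa\to\infty}\Gamma_s(\rho,\kappa)/\log\kappa\ge s(c'-1/K).
\]
Letting $K\to\infty$ and $c'\uparrow c(\rho)$ proves (\ref{eq4}).

\section{Proof of Theorem \ref{th4}}\label{ap4}

The distance between the empirical distributions is at most the Hamming distortion, so the perception constraint is inactive.

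For a rule, let $a_l$ be the probability of taking reading $l$ when all readings are zero. Put $\theta_l=(p_l-p_{l-1})/(1-p_{l-1})$, which decreases strictly in $l$. Let $F$ indicate detection. Then
\[
\E\tau\ge\sum_la_l(1-p_{l-1}),\qquad\E F=\sum_la_l(1-p_{l-1})\theta_l.
\]
Within the budget, $\E F$ is therefore at most $\bar p$. The unique maximizer has $a_l=1$ for $l\le t$, $a_{t+1}=\alpha$, and $a_l=0$ afterwards, and it takes no readings after detection.

An undetected symbol has posterior probability at most $\frac12$ of being 1, and this is bounded away from $\frac12$ after one reading. So the error is at least $\pi-\E F$, and the least distortion is $\pi-\bar p$. Moreover, as the slack vanishes, the law of the history and $\hat S$ converges to that of the maximizer with $\hat S=F$.

Each term of $B$ is nonnegative and continuous in this law. By Lemma \ref{conv}, $R$ is at least the value of $B$ for the limiting rule. By the chain rule, this value is $H(F)$ minus the conditional information between $F$ and the single random move. That is the stated formula for $R$.

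To achieve it, take up to $t$ readings. Put $W_1=1$ for detected symbols, and draw $W_1\sim Ber(\alpha)$ for the others. Read the undetected symbols with $W_1=1$ once more, and put $W_2=F$. Lemma \ref{layer} gives the rate $H(W_1,F)-(1-p_t)H_b(\alpha)$. Here
\[
H(W_1|F)=(1-p_t)[H_b(\alpha)+\alpha H_b(\theta)-H_b(\alpha\theta)],
\]
so the two bounds agree.

In a separate code, $\Omega$ determines how many readings are taken when all are zero. In the limit this number is $t$ or $t+1$, with probabilities $1-\alpha$ and $\alpha$. Lemma \ref{sepconv} and Fano's inequality give $\Rs\ge H(F|\Omega)$, which is the stated formula, and time sharing attains it.

Finally, under time sharing let $F_t$ indicate detection within $t$ readings. It is independent of $\Omega$, so
\[
\Rs-R=I(\Omega;F|F_t)-I(\Omega;F)=I(\Omega;F_t|F).
\]
This is positive, because $\Pr(F_t=1|F=1,\Omega)$ takes the two distinct values $1$ and $p_t/p_{t+1}$.

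\end{document}
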